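# Forbidden and chaotic switching in a two-person game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aguiar and Castro state that, in the two-person Rock-Scissors-Paper game, every path on the heteroclinic network is followed by trajectories of the replicator equations. In its intended sense this theorem is false, as Olszowiec first showed, so no proof of it can be given. We refute it for all parameter values with one differential inequality, using neither linearization nor Poincaré maps. We then prove what can replace it. A finite path is followed exactly when an explicit system of linear inequalities has a solution. When the rewards for ties have positive sum, uncountably many infinite paths, coded by a full shift, are followed by trajectories that converge to the network.

**JEL classification:** C72, C73, D83
**Keywords:** replicator dynamics, heteroclinic network, switching, dominated action

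## 1 Introduction

Players who learn by reinforcement need not settle at a Nash equilibrium. A standard example is the Rock-Scissors-Paper (RSP) game with two players, for which Sato *et al.* [12] observed numerically an irregular succession of almost pure strategies. These observations raise the question of which sequences of play can occur.

Aguiar and Castro [1] described the heteroclinic network underlying this behaviour. Their main theorem (theorem 4.5 for the quotient network, theorem 5.2 for the original one) asserts *infinite switching*: every path on the network is followed by nearby trajectories.

Olszowiec [10, theorem 3] showed that this is incorrect, since play cannot go from a tie to a tie through exactly one win and one loss. His analysis linearizes the flow at the nodes, which leads him to exclude equal rewards for ties, and computes the local and global transition maps. Castro and Garrido-da-Silva [4] later ruled out infinite switching for a wide class of networks with real eigenvalues. They study intersections of cusps and assume that the global maps are rescaled permutations.

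We use Olszowiec's forbidden path, but give a much shorter reason why it is forbidden. Along this path one player never uses Paper. For the other player Rock then strictly dominates Scissors, and yet the path takes that player from Rock to Scissors. The monotone ratio attached to a dominated action is classical (see Akin [2] and Hofbauer and Sigmund [8]), and nothing else is needed.

We go on to recover part of the conclusion of [1], using three borrowed ideas. The first is the piecewise linear approximation of the flow in logarithmic coordinates. It is developed in general by Alishah *et al.* [3] and is related to fictitious play as in Gaunersdorfer and Hofbauer [7]. We prove the one estimate we need. The second is to code trajectories by how long both players alternate between two actions, as van Strien and Sparrow [13] do to obtain chaos in fictitious play. The third is the nested-curve argument for topological horseshoes, as in Kennedy and Yorke [9].

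The invariant squares around which our trajectories turn were studied by Olszowiec and Turaev [11], whose computations did not suggest that these squares could be visited in sequence forever. We know of no earlier proof of theorem 4.4 below.

Section 2 fixes the notation, and section 3 contains the whole refutation. The positive results are in section 4. Section 5 lists what remains undecided.

## 2 Preliminaries and notation

**The game.** Players $X$ and $Y$ have mixed strategies $x=(x_R,x_S,x_P)$ and $y=(y_R,y_S,y_P)$, so the state $z=(x,y)$ lies in a product $\Delta$ of two triangles. For $\epsilon_x,\epsilon_y\in(-1,1)$ let

$$A=\begin{pmatrix}\epsilon_x&1&-1\\-1&\epsilon_x&1\\1&-1&\epsilon_x\end{pmatrix},\qquad B=\begin{pmatrix}\epsilon_y&1&-1\\-1&\epsilon_y&1\\1&-1&\epsilon_y\end{pmatrix}.$$

The equations of play are

$$\dot x_i=x_i\,[(Ay)_i-x^TAy],\qquad \dot y_j=y_j\,[(Bx)_j-y^TBx].\tag{1}$$

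In [1] a constant is subtracted from all entries of each matrix, which does not change (1). A probability that is positive at one time is positive at all times. Whenever the denominators are positive,

$$\frac{d}{dt}\frac{x_k}{x_i}=\frac{x_k}{x_i}\,[(Ay)_k-(Ay)_i],\qquad \frac{d}{dt}\frac{y_k}{y_j}=\frac{y_k}{y_j}\,[(Bx)_k-(Bx)_j].\tag{2}$$

The equations commute with the group $\Gamma$ of simultaneous cyclic permutations of the actions. Exchanging the players exchanges $\epsilon_x$ and $\epsilon_y$.

**The network.** The *nodes* are the nine vertices of $\Delta$. By (2), each of the eighteen edges is a heteroclinic *connection*, along which one player abandons an action for a better one while the other player stays put. We include the end points in each connection. The union of the connections is the network $\Sigma$.

The $\Gamma$-orbits of nodes are $\xi_0$ ($X$ loses), $\xi_1$ ($X$ wins) and $\xi_2$ (ties). Each node has exactly one connection to, and one from, each of the other two orbits.

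**Switching.** A *path* is a finite or infinite sequence of connections $c_k=[p_{k-1}\to p_k]$, $k\ge1$. A trajectory *$\delta$-follows* the path if there are times $t_0<t_1<\cdots$ such that

$$|z(t_k)-p_k|<\delta\qquad\text{and}\qquad \operatorname{dist}(z(t),c_k)<\delta\quad\text{for } t_{k-1}\le t\le t_k,$$

in the maximum norm. The path is *followed* if, for every $\delta>0$, some trajectory $\delta$-follows it. *Finite* (*infinite*) *switching* means that all finite (infinite) paths are followed.

**Remark.** Read to the letter, the definition in [1] asks only for some trajectory inside each neighbourhood of the path. Any connection of the path supplies one, so in that reading the theorem holds trivially for every network. The introduction of [1] makes clear that the actions are to be played in the prescribed order, and this is the meaning we use.

## 3 A forbidden path in the Rock-Scissors-Paper game

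**Theorem 3.1.** *For all $\epsilon_x,\epsilon_y\in(-1,1)$, the path*

$$(R,R)\to(R,P)\to(S,P)\to(S,S)\tag{3}$$

*is not followed. Hence there is neither finite nor infinite switching near $\Sigma$.*

*Proof.* The path lies in $\{x_P=0\}$, so $V=\{3x_P<1-|\epsilon_y|\}$ is a neighbourhood of it. A trajectory starting near $(R,R)$ has $y_R>0$, and the ratio $r=y_S/y_R$ is initially less than $1$. While the trajectory is in $V$, equation (2) gives

$$\dot r=r\,[\,2x_P-(1+\epsilon_y)x_R-(1-\epsilon_y)x_S\,]\le r\,[\,3x_P-(1-|\epsilon_y|)\,]\le0.$$

Near $(S,S)$ we have $y_S>y_R$, so the trajectory cannot get there without leaving $V$. Thus neither (3) nor any infinite path beginning with (3) is followed. $\square$

The quotient network $\Sigma/\Gamma$ has no finite or infinite switching either. The three $\Gamma$-images of any connection are disjoint. A trajectory that closely follows $\xi_2\to\xi_0\to\xi_1\to\xi_2$ therefore lifts to one that closely follows a $\Gamma$-image of (3), which is impossible.

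We have $y_S<y_R$ at every interior point of the first connection of (3), and $y_S>y_R$ at every interior point of the last. The same inequality therefore refutes switching along every connection, which is theorem 4.4 of [1].

## 4 Dynamics near the heteroclinic network

### 4.1 Passage near a node

For $z$ in the interior of $\Delta$, define the *deficit* of action $k$ of player $X$ by

$$D_k=\log\frac{\max_i x_i}{x_k},$$

and likewise for $Y$. From now on we distinguish the actions of the two players, so that $D\in\mathbb R^6$.

The *cell* of a node $p$ is the set where the two actions played at $p$ have zero deficit. The deficits of the four unused actions identify it with $[0,\infty)^4$. The *cross-section* $S_c$ of a connection $c$ is the set where the three actions used along $c$ have zero deficit and the other three have positive deficit. We identify points with their deficit vectors, so that $S_c\cong(0,\infty)^3$. The smallest of these three coordinates is the *depth* of the point. Points of large depth are close to the midpoint of $c$.

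Let $\lambda_k=\lambda_k(p)$ be the payoff gained at $p$ by changing unilaterally to action $k$. It is zero for the two actions in use. For the other four,

$$|\lambda_k|\ge2\kappa,\qquad\text{where } 2\kappa=1-\max(|\epsilon_x|,|\epsilon_y|).$$

In the cell of $p$, equation (2) gives

$$|\dot D_k+\lambda_k|\le4\,(e^{-D_l}+e^{-D_{l'}}),\tag{4}$$

where $l$ and $l'$ are the unused actions of the player who does not own $k$.

Let $c$ end at $p$ and let $c'$ start at $p$. Denote by $f$ the action abandoned along $c$ and by $g$ the action adopted along $c'$, so that $\lambda_f<0<\lambda_g$. Define a linear map from the span of $S_c$ to the span of $S_{c'}$ by

$$L(d)=d-\tau\lambda,\qquad \tau=d_g/\lambda_g.$$

Fix $h>0$ with $8e^{-h}\le\kappa$. Let $W_f$ be the part of the cell where the three unused actions other than $f$ have deficit at least $h$. Define $W_g$ in the same way and put $W=W_f\cup W_g$. The constants in the next lemma depend only on $\epsilon_x$ and $\epsilon_y$.

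**Lemma 4.1.**

*(a) Along a trajectory segment in $W$ we have $D(t)=D(0)-t\lambda+O(1)$. In particular, if the segment goes from $d\in S_c$ to $d'\in S_{c'}$, then $d'=L(d)+O(1)$.*

*(b) Suppose that $d\in S_c$ and $L(d)\in S_{c'}$ both have depth at least $M$, with $M$ sufficiently large. Then the trajectory of $d$ stays in $W$ until it reaches $S_{c'}$, at a point depending continuously on $d$. It is within $O(e^{-M/2})$ of $c$ up to time $\tau/2$, and within $O(e^{-M/2})$ of $c'$ from that time until it reaches $S_{c'}$.*

*Proof.* (a) By (4), $\dot D_f\ge\kappa$ in $W_f$ and $\dot D_g\le-\kappa$ in $W_g$. A point of $W$ with $D_f<h$ lies in $W_f$, so $D_f<h$ only during an initial time interval of length at most $h/\kappa$. Similarly, $D_g<h$ only during a final interval of length at most $h/\kappa$.

In between, the trajectory is in $W_f\cap W_g$. There each of the four deficits is monotone with speed at least $\kappa$, so $\int e^{-D_k}\,dt\le1/\kappa$. The integral of the right-hand side of (4) over the whole segment is therefore at most $(16h+8)/\kappa$, which proves the first claim. For the second, the $g$-component of the first claim shows that the transit time is $\tau+O(1)$.

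(b) Take $M>h$, so that $d\in W$, and let $[0,T]$ be the maximal interval spent in $W$. Since $D_g\ge0$, part (a) gives $T\le\tau+O(1)$. On the segment $d-t\lambda$, $0\le t\le\tau$:

- the coordinates of the two unused actions other than $f$ and $g$ are at least $M$;
- the $g$-coordinate is at least $M/2$ for $t\le\tau/2$;
- the $f$-coordinate is at least $M/2$ for $t\ge\tau/2$.

By (a), $D(t)$ satisfies the same bounds on $[0,T]$, up to $O(1)$. For large $M$ the trajectory can thus leave $W$ only by leaving the cell, through $D_f=0$ or $D_g=0$. At $D_f=0$ the flow points into the cell. Hence $D_g(T)=0$, the exit point lies in $S_{c'}$, and $T=\tau+O(1)$. The crossing is transverse, which gives continuity. The three bounds also give the stated distances, because action $k$ has probability at most $e^{-D_k}$. $\square$

Suppose that (b) applies, with the same $M$, at every passage of a trajectory along a finite or infinite path. Then the trajectory $\delta$-follows the path, with $\delta\to0$ as $M\to\infty$. Indeed, at time $\tau/2$ of each passage it is close to the node. The first half of the first connection, and the second half of the last one if there is a last, are covered by continuous dependence on initial conditions.

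### 4.2 Switching along finite paths

For a path $c_1,\dots,c_n$, write $L_k$ for the linear map associated with the pair $c_k,c_{k+1}$.

**Theorem 4.2.** *The path $c_1,\dots,c_n$ is followed if and only if there are points $d_k\in S_{c_k}$ with $d_{k+1}=L_k(d_k)$ for $1\le k<n$.*

The condition is a finite system of strict linear inequalities in the three coordinates of $d_1$.

*Proof.* In this proof the constants may depend on $n$. Given the $d_k$, start at $\Lambda d_1$ with $\Lambda$ large. By lemma 4.1 and induction, the trajectory meets $S_{c_k}$ at $\Lambda d_k+O(1)$. All depths tend to infinity with $\Lambda$, so the path is followed.

Conversely, take a trajectory that $\delta$-follows the path, with $\delta$ small. This is an open condition, so we may assume that the trajectory is interior. During $[t_{k-1},t_k]$ the three actions not used along $c_k$ have deficit at least $\log(1/(3\delta))$. By (2), the ratio of the probabilities of the adopted and abandoned actions increases strictly, and it passes through $1$. So in this interval the trajectory meets $S_{c_k}$ exactly once, at a point $q_k$ of depth at least $\log(1/(3\delta))$.

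Between $q_k$ and $q_{k+1}$ the trajectory lies in the corresponding set $W$. Lemma 4.1(a) gives $L_{k-1}\cdots L_1(q_1)=q_k+O(1)$. For small $\delta$ these points lie in $S_{c_k}$, and we take them as the $d_k$. $\square$

**Corollary 4.3.** *Every path with at most two connections is followed. Of the 72 paths with three connections, exactly six are not followed: those obtained from (3) by cyclic permutation of the actions and exchange of the players.*

*Proof.* Let $c=[p\to q]$ be the middle connection and let $d\in S_c$. The point $L(d)$ lies in the next cross-section exactly when the action adopted next is the strict minimizer of $d_k/\lambda_k(q)$ over the pair of actions with $\lambda_k(q)>0$. Likewise, $d$ lies in the image of the previous cross-section exactly when the action abandoned there is the strict minimizer of $d_k/|\lambda_k(p)|$ over the pair with $\lambda_k(p)<0$.

Each condition concerns the ratio of two of the three coordinates of $d$. If the two pairs differ, the ratios can be chosen independently, and all four paths with middle connection $c$ are followed.

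At a tie, each pair contains one action of each player. At any other node, each pair belongs to a single player. No connection joins two ties, so the pairs differ whenever $p$ or $q$ is a tie.

Up to symmetry, the six remaining connections are $c=[(R,P)\to(S,P)]$. Both pairs then consist of the actions $R$ and $S$ of player $Y$. Arrival from the tie requires $d_R/d_S<(1-\epsilon_y)/2$, and departure to the tie requires $d_R/d_S>2/(1+\epsilon_y)$. The other two choices correspond to the reversed inequalities. Since

$$0<\frac{1-\epsilon_y}{2}<1<\frac{2}{1+\epsilon_y},$$

exactly one of the four combinations is impossible, namely (3).

Finally, every shorter path extends to a path of three connections other than these six. $\square$

**Remark.** This locates the error in [1]. There the map along a connection is replaced by the identity, in coordinates that make the two conditions involve different pairs of variables. For connections between a win and a loss the pairs coincide. See Castro and Lohse [5] for obstructions of this kind along a common connection.

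### 4.3 Chaotic switching near the network

A path is determined by its first node and by the sequence of orbits $\xi_i$ that it visits. Consider the words

$$E_j=(\xi_0\xi_1\xi_0\xi_2)^j\,\xi_0\xi_2,\qquad F_k=(\xi_1\xi_0\xi_1\xi_2)^k\,\xi_1\xi_2.$$

Starting from a tie, $E_j$ makes $j$ turns around a square face of $\Delta$ and then moves to another tie. The word $F_k$ does the same with the players exchanged.

**Theorem 4.4.** *Let $\epsilon_x+\epsilon_y>0$. There are integers $m,n\ge1$ with the following property. For all sequences $j_i\in\{m,m+1\}$ and $k_i\in\{n,n+1\}$, every initial tie and every $\delta>0$, the infinite path*

$$\xi_2\,E_{j_1}F_{k_1}E_{j_2}F_{k_2}\cdots$$

*is $\delta$-followed by an interior trajectory whose distance to $\Sigma$ tends to zero.*

*Proof.* Put

$$a=\frac{1+\epsilon_x}{2},\qquad b=\frac{1+\epsilon_y}{2},\qquad \bar a=1-a,\qquad \bar b=1-b.$$

The hypothesis reads $b>\bar a$, or equivalently $a>\bar b$.

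On the cross-section of a connection leaving a tie we use coordinates $(u,v,w)$. Here $u$ and $v$ are the deficits of the winning and tying replies of the player who is about to lose, and $w$ is the remaining positive deficit. By symmetry it is enough to compute from $[(R,R)\to(R,P)]$. Listing the actions as $(R,S,P\mid R,S,P)$, the initial deficit vector is $(0,u,v\mid0,w,0)$.

*The linear map along a word.* The table applies $L$ at each node of one turn $(R,P),(S,P),(S,R),(R,R)$.

| node | $\lambda/2$ | $2\tau$ | deficits on leaving |
|---|---|---|---|
| $(R,P)$ | $(0,1,a\mid-\bar b,-1,0)$ | $u$ | $(0,0,v_1\mid\bar bu,w_1,0)$ |
| $(S,P)$ | $(-1,0,-\bar a\mid1,b,0)$ | $\bar bu$ | $(\bar bu,0,v_2\mid0,w_2,0)$ |
| $(S,R)$ | $(a,0,1\mid0,-\bar b,-1)$ | $\bar bu/a$ | $(0,0,v_3\mid0,w_3,\bar bu/a)$ |
| $(R,R)$ | $(0,-a,\bar a\mid0,-b,\bar b)$ | $u/a$ | $(0,u,v_4\mid0,w_4,0)$ |

Here

$$\begin{aligned}
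v_1&=v-au,& v_2&=v_1+\bar a\bar bu,& v_3&=v_2-\bar bu/a,& v_4&=v_3-\bar au/a,\\
w_1&=w+u,& w_2&=w_1-b\bar bu,& w_3&=w_2+\bar b^2u/a,& w_4&=w_3+bu/a.
\end{aligned}$$

One turn therefore sends $(u,v,w)$ to $(u,\,v-\alpha u,\,w+\gamma u)$, where

$$\alpha=\frac{(1-a\bar a)(1+\bar b)}{a},\qquad \gamma=\frac{(1-b\bar b)(1+a)}{a}.$$

All the $w_i$ exceed $w$, and $v_4$ is the smallest of the $v_i$. So the four vectors lie in their cross-sections provided $v>\alpha u$.

Now define

$$s=s_j(u,v,w)=\frac{v/u-j\alpha}{a}$$

and suppose that $0<s<1$. Then $j$ turns are possible, and they lead to $(u,\,asu,\,w+j\gamma u)$. The last two nodes of $E_j$ give:

| node | $\lambda/2$ | $2\tau$ | deficits on leaving |
|---|---|---|---|
| $(R,P)$ | $(0,1,a\mid-\bar b,-1,0)$ | $su$ | $(0,(1-s)u,0\mid\bar bsu,\ w+(j\gamma+s)u,\ 0)$ |
| $(P,P)$ | $(-a,\bar a,0\mid-b,\bar b,0)$ | $(1-s)u/\bar a$ | $(w',0,0\mid u',v',0)$ |

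With $G(s)=\bar bs+b(1-s)/\bar a$, the new coordinates on $[(P,P)\to(S,P)]$ are

$$u'=G(s)\,u,\qquad v'=w+\Big(j\gamma+s-\frac{\bar b(1-s)}{\bar a}\Big)u,\qquad w'=\frac{a(1-s)}{\bar a}\,u.\tag{5}$$

They are positive if $j\gamma>\bar b/\bar a$. The formulas for $F_k$ are obtained by exchanging $a$ and $b$, and we mark the corresponding quantities with a tilde.

*Stretching.* Put $\rho=(1+b)/(1+\bar a)$. Since $b>\bar a$,

$$G(0)=b/\bar a>\rho>1>\bar b=G(1).$$

Choose $0<s_-<s_+<1$ with $G(s_-)>\rho>G(s_+)>1$, and choose $\tilde s_\pm$ in the same way. By (5), $w'/u'$ is a positive continuous function of $s$ alone. We can thus fix $K$ such that $1/K<w'/u'<K$ for $s\in[s_-,s_+]$, and also for the words $F_k$ with $\tilde s\in[\tilde s_-,\tilde s_+]$. Define the cones

$$Q_j=\{u>0,\ \ s_-\le s_j\le s_+,\ \ 1/K\le w/u\le K\},$$

and define $\tilde Q_k$ likewise.

For large $N$ take

$$m=\Big\lfloor\frac{Na}{1+a}\Big\rfloor,\qquad n=\Big\lfloor\frac{Nb}{1+b}\Big\rfloor.$$

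If $j\in\{m,m+1\}$ and $k\in\{n,n+1\}$, then

$$j\gamma=N(1-b\bar b)+O(1),\qquad k\tilde\alpha=N(1-b\bar b)/\rho+O(1).$$

On $Q_j$, formula (5) now gives

$$\tilde s_k(u',v',w')=\frac{v'/u'-k\tilde\alpha}{b}=\frac{N(1-b\bar b)}{b}\Big(\frac1{G(s)}-\frac1\rho\Big)+O(1),$$

with an error bounded independently of $N$. Fix $N$ large and $\theta>1$ close to $1$. For all these $j$ and $k$, the linear map along $E_j$ then satisfies on $Q_j$:

(i) $u'>\theta u$ and $1/K<w'/u'<K$;

(ii) $\tilde s_k(u',v',w')<0$ where $s_j=s_-$, and $\tilde s_k(u',v',w')>1$ where $s_j=s_+$.

The choice of $m$ and $n$ is symmetric in the players, so we may require the same of the map along $F_k$ on $\tilde Q_k$.

*Return to the flow.* Only four words are now involved, and the slice $u=1$ of each cone is compact. All intermediate linear images of a point of a cone therefore have depth at least $\eta u$, for some fixed $\eta>0$.

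By lemma 4.1, for $u\ge u_0$ with $u_0$ large, the flow defines a continuous map along each word on the corresponding cone. This map differs from the linear one by an amount bounded independently of $u$. The inequalities (i) and (ii) are strict and invariant under scaling. By compactness they also hold for the maps defined by the flow, once $u_0$ is large enough.

Say that a curve *crosses* $Q_j$ if it lies in $Q_j\cap\{u\ge u_0\}$ and joins the faces $s_j=s_-$ and $s_j=s_+$. Use the same term for $\tilde Q_k$. By (i), (ii) and the intermediate value theorem, a curve crossing $Q_j$ has, for each $k\in\{n,n+1\}$, a closed subcurve whose image crosses $\tilde Q_k$. The same holds with the two kinds of cone exchanged.

Start with a segment crossing $Q_{j_1}$ and apply this successively for $k_1,j_2,k_2,\dots$. We obtain nested nonempty compact subsegments. The trajectory of a point in their intersection passes along all the prescribed words.

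During the $i$-th word all depths are at least $\eta\theta^{i-1}u_0-O(1)$. By lemma 4.1(b), the trajectory $\delta$-follows the path if $u_0$ is large enough, and its distance to $\Sigma$ tends to zero. $\square$

## 5 Concluding remarks

Infinite switching fails in the RSP game for every value of the rewards for ties, because the network contains a path that leads a player from an action to one that is dominated along that path. By corollary 4.3, no shorter counterexample exists.

Irregular play nevertheless occurs arbitrarily close to the network. When $\epsilon_x+\epsilon_y>0$, any sequence of coin tosses is reproduced by the numbers of turns that some trajectory makes around successive squares.

These results are necessarily weaker than the statement in [1]. We have not classified the infinite paths that are followed, and theorem 4.4 says nothing about $\epsilon_x+\epsilon_y\le0$ or about typical initial conditions. Nor have we treated the stability of the individual cycles, for which the claims of [1] are corrected in [6] and [10].
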